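# On the smallest limiting covariance for sliced average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Zhu (2007) proved that the kernel estimator of the sliced average variance estimation (SAVE) matrix is asymptotically normal under the linearity and constant variance conditions. We show that these conditions permit a smaller limiting covariance. Suppose that the standardized predictor has eight moments. Suppose also that either SAVE spans the central dimension reduction (CDR) space, or the predictor has a density and the dimension of that space is known. We construct a correction of the kernel estimator that increases the limiting variance of no linear functional, and strictly decreases it whenever the error in the subspace contributes to it. If the joint density is positive and smooth in the predictor, with finite Fisher information, the corrected estimator attains the semiparametric efficiency bound. The accompanying estimator of the CDR space is asymptotically normal without any smoothness assumption.

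*AMS subject classification:* 62H12; 62G20

*Keywords:* Asymptotic normality; Dimension reduction; Kernel estimation; Semiparametric efficiency; Sliced average variance estimation

## 1. Introduction

A regression of a real response $Y$ on $p$ predictors is much easier to study when a few linear combinations of the predictors carry all the information about $Y$. Let $Z$ be the standardized predictor vector. The central dimension reduction (CDR) space $S_{Y|Z}$ [7] is the smallest subspace whose orthogonal projection $P_0$ satisfies

$$Y\perp\!\!\!\perp Z\mid P_0Z. \tag{1.1}$$

Sliced inverse regression [11] estimates it from $E(Z|Y)$. Sliced average variance estimation (SAVE) [9] uses the matrix $\Lambda=E\{(I_p-\mathrm{Cov}(Z|Y))^2\}$. The columns of $\Lambda$ lie in $S_{Y|Z}$ under the linearity and constant variance conditions

$$E(Z|P_0Z)=P_0Z,\qquad \mathrm{Cov}(Z|P_0Z)=I_p-P_0. \tag{1.2}$$

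Let $E_n$ denote the average over $n$ independent observations $(z_i,y_i)$. Assuming (1.2), eight moments, smoothness and a response density bounded below, Zhu and Zhu [18, Theorem 1 and its proof] showed that their kernel estimator satisfies

$$\Lambda_n-\Lambda=E_nH+o_p(n^{-1/2}) \tag{1.3}$$

for an explicit centered matrix $H=H(Z,Y)$. Li and Zhu [12] obtained asymptotic normality for a bias corrected slicing estimator, and Nkou [16] for a recursive kernel estimator. These papers do not seek the smallest limiting covariance.

Efficiency has been studied for the subspace. Cook and Ni [8] found the best member of a family of estimators based on slice means. Ma and Zhu [13] embedded the inverse regression methods in a class of estimating equations. In [14] they derived the efficiency bound under (1.1) alone and attained it under smoothness assumptions. In [15] they observed that inserting (1.2) into the usual estimating equations can increase the variance. We do not know of an earlier efficiency bound, for $\Lambda$ or for $S_{Y|Z}$, in the model defined by (1.1) and (1.2) together.

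Two questions arise. Is the covariance in (1.3) the smallest possible in the model for which it was stated? If not, can the smallest one be reached without further smoothness? We construct an estimator with influence function $H^*$ such that

$$\mathrm{Cov}(H)=\mathrm{Cov}(H^*)+\mathrm{Cov}(H-H^*).$$

The last term is nonzero for every law under consideration with $\Lambda\ne0$ and nonsingular $\mathrm{Cov}(Z|Y)$. At laws with a positive smooth density and finite Fisher information, $\mathrm{Cov}(H^*)$ is the efficiency bound.

As in [18], $p$ is fixed and $Z$ is treated as observed. We take $S_{Y|Z}$ to be a proper nonzero subspace and add one assumption that lets us locate it. Either $\Lambda$ spans $S_{Y|Z}$, as Section 3 of [18] presupposes, or $Z$ has a density and $\dim S_{Y|Z}$ is known.

Several tools are borrowed. Reaching an efficiency bound through a rich family of unbiased estimating functions goes back to Bickel [1] and Chamberlain [5]. Our estimating functions are of the type used in [13], and we weight them by regularization, following Carrasco and Florens [4]. The two pilot estimators come from cumulative slicing [19] and kernel dimension reduction [10].

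Section 2 defines the estimator and gives its limit. Section 3 treats the efficiency bound, and Section 4 contains examples. Assumptions and proofs are in the Appendix.

## 2. Asymptotic behavior of the corrected estimator

Write $\xi(z)=(z,zz^T)$ and $m(y)=(r(y),R(y))=E(\xi(Z)|Y=y)$. For a pair $m=(r,R)$ put

$$F(m)=(I_p-R+rr^T)^2,\qquad h(z,m)=F(m)+F'(m)(\xi(z)-m).$$

Then $\Lambda=EF(m(Y))$, and $H=h(Z,m(Y))-\Lambda$ is the matrix (2.6) of [18]. Matrices carry the inner product $\langle a,b\rangle=\mathrm{tr}(a^Tb)$.

Let $K=\dim S_{Y|Z}$ and $q=p-K$. In an orthonormal basis whose first $K$ vectors span $S_{Y|Z}$, write $Z=(U,W)\in\mathbb R^K\times\mathbb R^q$. This basis is used only in the analysis. By (1.1) and (1.2),

$$E(W|Y,U)=0,\qquad E(WW^T|Y,U)=I_q. \tag{2.1}$$

Put $r_1=E(U|Y)$, $V_1=\mathrm{Cov}(U|Y)$, $M=I_K-V_1$ and $\Lambda_1=EM^2$. Then $\Lambda=\mathrm{diag}(\Lambda_1,0)$, the block $H_{11}$ is a function of $(Y,U)$, and

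$$H_{21}=-W(U-r_1)^TM,\qquad H_{22}=0. \tag{2.2}$$

We collect the restrictions (2.1) into one moment function. Let $\gamma$ be the standard normal law on $\mathbb R^{p+1}$, and define $\Phi:\mathbb R^{p+1}\to L^2(\gamma)$ by $\Phi(x)(\omega)=\cos\omega^Tx+\sin\omega^Tx$. Thus $\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/2}$. For symmetric $P$ and $Q=I_p-P$, set

$$g_P(y,z)=\Phi(y,Pz)\otimes\big(Qz,\;Q(zz^T-I_p)Q\big).$$

Its values lie in the Hilbert space $\mathcal H=L^2(\gamma;\mathbb R^p\times\mathbb R^{p\times p})$. We write $g=g_{P_0}$, so that $Eg=0$, and $\partial g_P$ for the derivative in $P$. For a projection $P$, let $\pi_PX=QXP+PXQ$, and let $\mathcal T_P$ be the image of the symmetric matrices under $\pi_P$.

Fix $\delta_n=n^{-1/2}\log n$ and $\varepsilon_n=n^{-1/8}$. The estimator is built in three steps.

*Step 1: a pilot projection.* Suppose first that $\Lambda$ spans $S_{Y|Z}$. Let $(a_t,A_t)=E_n\{(Z,ZZ^T-I_p)1(Y\le t)\}$, and integrate $a_ta_t^T+A_t^2$ over $t\sim N(0,1)$. Let $\tilde P$ project on the eigenvectors of this integral whose eigenvalues exceed $n^{-1/4}$. The rank of $\tilde P$ replaces $K$ below.

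Suppose instead that $Z$ has a density and $K$ is known. Let $\check P$ maximize, over projections of rank $K$,

$$\hat\Psi(P)=\Big\|\big(E_n\Phi(0,PZ)^{\otimes2}+\varepsilon_n\big)^{-1/2}E_n\{\Phi(0,PZ)\otimes\Phi(Y,0)\}\Big\|_{HS}^2 .$$

Among the rank $K$ projections with $|E_ng_P|\le\delta_n$, let $\tilde P$ be one closest to $\check P$. If there is none, take $\tilde P=\check P$.

*Step 2: the subspace.* Put $\hat\Sigma=E_n(g_{\tilde P}\otimes g_{\tilde P})$ and

$$\hat\Delta=\arg\min_{\Delta\in\mathcal T_{\tilde P}}\big|(\hat\Sigma+\varepsilon_n)^{-1/2}E_n(g_{\tilde P}+\partial g_{\tilde P}[\Delta])\big|^2 .$$

Let $\hat P$ project on the $K$ leading eigenvectors of $\tilde P+\hat\Delta$.

*Step 3: the matrix.* Cut the real line at the points $j/k$, $|j|\le k^2$, where $k=\lfloor n^{1/4}\rfloor$. Let $\hat m(y)$ be the average of the $\xi(z_i)$ whose responses lie in the cell of $y$. With $\kappa_P=(PZ,P(ZZ^T-I_p)P)$, put

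$$\hat B=E_n\{h(Z,\hat m(Y))\otimes\kappa_{\hat P}\}\,\{E_n(\kappa_{\hat P}\otimes\kappa_{\hat P})\}^{-}.$$

Here the generalized inverse discards eigenvalues below $n^{-1/4}$. The corrected estimator is

$$\hat\Lambda=\hat P\,(\Lambda_n-\hat B\,E_n\kappa_{\hat P})\,\hat P. \tag{2.3}$$

To describe its limit, let $\Sigma=E(g\otimes g)$. For $\Theta\in\mathbb R^{q\times K}$ and $\varepsilon>0$ define

$$\Delta(\Theta)=\begin{pmatrix}0&\Theta^T\\ \Theta&0\end{pmatrix},\qquad D\Theta=E\,\partial g_{P_0}[\Delta(\Theta)],$$

$$J_\varepsilon=D^*(\Sigma+\varepsilon)^{-1}D,\qquad L_\varepsilon=J_\varepsilon^{-1}D^*(\Sigma+\varepsilon)^{-1}.$$

Lemma A.2 shows that the limits

$$\Omega=\lim_{\varepsilon\downarrow0}J_\varepsilon^{-1},\qquad \varphi=-\lim_{\varepsilon\downarrow0}L_\varepsilon g\quad\text{in }L^2$$

exist, and that the random $q\times K$ matrix $\varphi$ has mean zero and covariance $\Omega$. Let $H_{11}^*$ be the residual of $H_{11}$ after entrywise least squares projection on the entries of $U$ and $UU^T-I_K$. Set

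$$H^*=\begin{pmatrix}H_{11}^*&\Lambda_1\varphi^T\\ \varphi\Lambda_1&0\end{pmatrix}.$$

**Theorem 1.** *Assume conditions* (1)–(4) *of Section* A.1. *Then $\hat\Lambda-\Lambda=E_nH^*+o_p(n^{-1/2})$. Hence, for every symmetric $A$,*

$$\sqrt n\,\langle A,\hat\Lambda-\Lambda\rangle\to N\big(0,\mathrm{Var}\langle A,H^*\rangle\big)\quad\text{in distribution}.$$

*Moreover,*

$$\mathrm{Var}\langle A,H^*\rangle=\mathrm{Var}\langle A,H\rangle-\mathrm{Var}\langle A,H-H^*\rangle, \tag{2.4}$$

*and the subtracted term is positive whenever $\mathrm{Var}\langle A_{21},H_{21}\rangle>0$.*

By (2.2), $\mathrm{Var}\langle A_{21},H_{21}\rangle=\mathrm{tr}\{A_{21}E(MV_1M)A_{21}^T\}$. If $V_1$ is almost surely nonsingular, the improvement is therefore strict whenever $A_{21}\Lambda_1\neq0$. By the delta method, (2.4) also applies to simple eigenvalues and their eigenvectors.

The estimator $\hat P$ does not use $\Lambda_n$. It requires neither smoothness nor any condition on the marginal law of $Y$.

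**Theorem 2.** *Under conditions* (1)–(3), *$\hat P-P_0=\Delta(E_n\varphi)+o_p(n^{-1/2})$. In particular, $\sqrt n\,\hat P_{21}\to N(0,\Omega)$ in distribution.*

Under condition (3b) this covers the directions of $S_{Y|Z}$ that SAVE itself misses.

## 3. The efficiency bound

We first show that no further reduction is possible.

**Theorem 3.** *Assume conditions* (1), (2) *and* (5). *There is a family of submodels $\{\mathbb P_t\}$ through the true law, all satisfying* (1) *and* (2), *which are differentiable in quadratic mean and whose scores form a linear space. Relative to this family, the efficient influence functions of $\Lambda$ and $P_0$ are $H^*$ and $\Delta(\varphi)$.*

*Consequently, the limit law of every regular estimator of $\Lambda$ is the convolution of $N(0,\mathrm{Cov}(H^*))$ with another law. For arbitrary estimators $T_n$ and symmetric $A$,*

$$\sup_{\mathcal F}\ \liminf_{n\to\infty}\ \max_{\{\mathbb P_t\}\in\mathcal F}\ nE_{\mathbb P_{1/\sqrt n}}\langle A,T_n-\Lambda(\mathbb P_{1/\sqrt n})\rangle^2\ \ge\ \mathrm{Var}\langle A,H^*\rangle,$$

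*where $\mathcal F$ runs over finite subfamilies. If conditions* (3) *and* (4) *also hold, $\hat\Lambda$ and $\hat P$ are regular and efficient.*

Next we evaluate $\Omega$. Say that $(Y,U)$ has a *score* in the direction $v\in\mathbb R^K\setminus\{0\}$ if the distributional derivative of its law along $(0,v)$ is a square integrable function times that law. If scores exist in all directions, let $\rho(Y,U)\in\mathbb R^K$ be the score vector. For a smooth density it is $\nabla_u\log p(y,u)$. Put $\rho_0=E(\rho|U)$ and $\rho_1=\rho-\rho_0$. Also define

$$\tau_l(u)=E\{W_l\,\mathrm{vech}(WW^T)|U=u\},\qquad T=\mathrm{vech}(WW^T-I_q)-\sum_l\tau_l(U)W_l,$$

and $N(U)=\mathrm{Cov}(T|U)$.

**Theorem 4.** *Assume conditions* (1) *and* (2).

(i) *If $(Y,U)$ has a score in no direction, then $\Omega=0$. Under condition* (3), *therefore, $\hat P-P_0=o_p(n^{-1/2})$.*

(ii) *Suppose that $\rho$ exists, that the $\tau_l$ are bounded with bounded continuous gradients, and that the eigenvalues of $N(U)$ are bounded away from zero. Then $\Omega$ is the inverse of the quadratic form*

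$$\mathcal I(\Theta)=E|\Theta\rho_1|^2+E|\Theta(\rho_0+U)|^2+E\{v_\Theta^TN(U)^{-1}v_\Theta\}, \tag{3.1}$$

*where $v_\Theta=\sum_{l,k}\Theta_{lk}\{\partial_k\tau_l(U)-U_k\tau_l(U)\}$. If all $\tau_l$ vanish, the last term is absent and the condition on $N(U)$ is not needed.*

**Remark 3.1.** The first term of (3.1) is the information of Ma and Zhu [14], evaluated at a law satisfying (1.2). The other two terms are gained by imposing (1.2). The second vanishes identically only if $U$ is normal, and the third comes from the skewness of $W$. Departure from normality plays a similar role in non-Gaussian and independent component analysis [3,6].

## 4. Examples

Let $K=1$ and $r\equiv0$, so that $EV_1=1$, and suppose $\Lambda_1>0$. Under (1.3), each coordinate of the leading eigenvector of $\Lambda_n$ orthogonal to $S_{Y|Z}$ has limiting variance

$$\sigma^2=\frac{E\{V_1(V_1-1)^2\}}{[E\{V_1(V_1-1)\}]^2}\ \ge\ 1. \tag{4.1}$$

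The inequality is that of Cauchy and Schwarz, and it holds however strong the signal is. If $W$ is normal and independent of $(Y,U)$, the corresponding variance for $\hat P$ is $1/E(\rho+U)^2$, or zero if there is no score.

*Example 1.* Let $Y$ be uniform on $[0,1]$ and $U=s(Y)e$. Here $s$ is smooth, positive and nonconstant with $Es^2(Y)=1$. The variable $e$ is standardized and independent of $Y$, with a positive density of Fisher information $I_e$. Take $W$ normal and independent. Conditions (1)–(4) hold, with $\Lambda_n$ from Lemma A.5. The quantity (4.1) does not depend on the law of $e$, whereas our variance is $\{I_eEs^{-2}(Y)-1\}^{-1}$. The gain is therefore unbounded.

*Example 2.* Models 1 and 2 of [18] are $Y=2U^2e$ and $Y=2U^2+e$, with $(Z,e)$ standard normal. Their responses are unbounded, but Theorem 2 applies. In Model 2, $\rho+U=4Ue$, so our variance is $1/16$, while formula (4.1) gives at least 1. In Model 1 a score would have to equal $2(e^2-1)/U-U$ on $\{U\ne0\}$. This is not square integrable, so $\hat P$ converges faster than $n^{-1/2}$.

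## A. Appendix

### A.1. Assumptions

(1) $EZ=0$ and $\mathrm{Cov}(Z)=I_p$. The CDR space exists, $1\le K<p$, and (1.2) holds.

(2) $E|Z|^8<\infty$.

(3) Either (a) the column space of $\Lambda$ is $S_{Y|Z}$, or (b) $Z$ has a Lebesgue density and $K$ is known. The corresponding version of Step 1 is used.

(4) $\Lambda_n$ is a symmetric estimator satisfying (1.3).

(5) $Z$ has a density $p(z)$, and $Y$ given $U=u$ has a density $p(y|u)$ with respect to a fixed $\sigma$-finite measure. Both are positive, and they are continuously differentiable in $z$ and $u$ respectively. Moreover, $E|\nabla_u\log p(Y|U)|^2<\infty$ and $E\{|Z|^2|\nabla\log p(Z)|^2\}<\infty$.

**Remark A.1.** Condition (4) is what equations (A.1)–(A.6) of [18] establish for the kernel estimator, under conditions (1)–(6) of that paper. To keep the present paper self-contained, Lemma A.5 supplies an estimator satisfying (4) under weaker smoothness. It uses the familiar removal of diagonal terms; compare [2,12]. Condition (5) is used only in Theorem 3.

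### A.2. Lemmas

Conditions (1) and (2) are assumed throughout, and $C$ is a generic constant. Put $\nu(z)=1+|z|^2$. The map $\Phi$ and its first two derivatives are bounded. Hence, for $P$ in a bounded set,

$$|\partial^jg_P|\le C\nu^{1+j/2},\qquad j=0,1,2. \tag{A.1}$$

Let $\mathcal A$ be the closure in $L^2\times\mathbb R^{q\times K}$ of $\{(\langle f,g\rangle,D^*f):f\in\mathcal H\}$. Let $\mathcal G$ be the closure in $L^2$ of $\{\langle f,g\rangle:f\in\mathcal H\}$. Call $\chi$ *basic* if it equals $a(Y,U)W_l$ or $a(Y,U)(WW^T-I_q)_{ij}$, where $a$ is a real trigonometric polynomial with arbitrary frequencies. For such $\chi$ put

$$d(\chi)=E\{W(\nabla_u\chi)^T-(\nabla_w\chi)U^T\}.$$

**Lemma A.1.**

(i) *$\mathcal A$ is the closed linear span of the pairs $(\chi,d(\chi))$ with $\chi$ basic.*

(ii) *Elements of $\mathcal G$ have conditional mean zero given $(Y,U)$. Every square integrable variable of the form $a(Y,U)^TW+\langle b(Y,U),WW^T-I_q\rangle$ lies in $\mathcal G$.*

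(iii) *Let $a=a_0(Y)+a_1(Y)U$ take values in $\mathbb R^q$, with $E\{(|a_0|^2+|a_1|^2)\nu\}<\infty$. Then $(W^Ta,\;E(a_1-aU^T))\in\mathcal A$.*

(iv) *$D$ is injective.*

**Lemma A.2.** *The limits $\Omega$ and $\varphi$ exist, the entries of $\varphi$ lie in $\mathcal G$, and $\mathrm{Cov}(\varphi)=\Omega$. Moreover,*

$$E(\chi\varphi)=-\Omega d\qquad\text{for all }(\chi,d)\in\mathcal A. \tag{A.2}$$

**Lemma A.3.** *Under condition* (3), *$\tilde P-P_0=O_p(\delta_n)$.*

**Lemma A.4.** *If $\hat P-P_0=O_p(n^{-1/2})$, then $\hat B\to B=E(H\otimes\kappa_{P_0})\{E(\kappa_{P_0}\otimes\kappa_{P_0})\}^+$ in probability.*

**Lemma A.5.** *Let $Y\in[0,1]$, with $\Pr(Y\in I)\ge c|I|$ for some $c>0$ and all subintervals $I$. Let $m$ be Hölder continuous of order $s\in(1/4,1]$. Cut $[0,1]$ into $k=\lfloor n^\alpha\rfloor$ equal cells, where $1/(4s)<\alpha<1$. In a cell $I$ with $N_I$ observations, let $S_I$ be the average of*

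$$\{I_p-\tfrac12(z_i-z_j)(z_i-z_j)^T\}\{I_p-\tfrac12(z_{i'}-z_{j'})(z_{i'}-z_{j'})^T\}$$

*over ordered quadruples of distinct observations, with $S_I=0$ if $N_I<4$. Then $\Lambda_n=n^{-1}\sum_IN_IS_I$ satisfies* (1.3).

The lemmas are proved in Section A.4.

### A.3. Proofs of the theorems

**Proof of Theorem 2.** Write $\varepsilon=\varepsilon_n$. By Lemma A.3, with probability tending to one $\tilde P$ has rank $K$ and $\tilde\Delta(\Theta)=\pi_{\tilde P}\Delta(\Theta)$ parametrizes $\mathcal T_{\tilde P}$. Also $\|\tilde\Delta-\Delta\|=O_p(\delta_n)$.

Put $\hat D\Theta=E_n\partial g_{\tilde P}[\tilde\Delta(\Theta)]$. Define $\hat J$ and $\hat L$ from $(\hat D,\hat\Sigma)$ as $J_\varepsilon$ and $L_\varepsilon$ were defined from $(D,\Sigma)$. By (A.1) and condition (2), the variables $g$, $\partial g_{P_0}$ and $g\otimes g$ have finite second moments in their Hilbert norms. The last two are Lipschitz in $P$ with integrable constants. Hence

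$$|E_ng|=O_p(n^{-1/2}),\qquad\|\hat D-D\|+\|\hat\Sigma-\Sigma\|=O_p(\delta_n).$$

The resolvent identity gives $\|\hat J-J_\varepsilon\|=O_p(\delta_n\varepsilon^{-2})=o_p(1)$. Since $J_\varepsilon\ge J_1>0$ by Lemma A.1(iv), the inverses differ by the same order. Therefore

$$\|\hat L-L_\varepsilon\|=O_p(\delta_n\varepsilon^{-3})=o_p(1),\qquad\|\hat L\|=O_p(\varepsilon^{-1}).$$

The matrix $X=P_0-\tilde P$ satisfies $X=\tilde PX+X\tilde P+X^2$. Thus $X-\pi_{\tilde P}X=O(|X|^2)$, and we may write $X=\tilde\Delta(\Theta_n)+O_p(\delta_n^2)$. Taylor's formula at $\tilde P$ and (A.1) give

$$E_ng_{\tilde P}=E_ng-\hat D\Theta_n+O_p(\delta_n^2).$$

Now $\hat\Delta=-\tilde\Delta(\hat LE_ng_{\tilde P})$, and $\hat L\hat D$ is the identity. It follows that

$$\tilde P+\hat\Delta-P_0=-\tilde\Delta(\hat LE_ng)+O_p(\delta_n^2/\varepsilon)=\Delta(E_n\varphi)+o_p(n^{-1/2}).$$

In the last step we replaced $\hat L$ by $L_\varepsilon$ and used $nE|E_n(L_\varepsilon g+\varphi)|^2=E|L_\varepsilon g+\varphi|^2\to0$. Finally, the projection on the $K$ leading eigenvectors is a smooth function near $P_0$. Its derivative there is $\pi_{P_0}$, which fixes every $\Delta(\Theta)$. □

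**Proof of Theorem 1.** *Step 1: the expansion.* Both $E_nZ$ and $E_nZZ^T-I_p$ are $O_p(n^{-1/2})$, so $E_n\kappa_{\hat P}=E_n\kappa_{P_0}+O_p(n^{-1})$. Condition (4) and Lemma A.4 give

$$\Lambda_n-\hat BE_n\kappa_{\hat P}=\Lambda+E_n(H-B\kappa_{P_0})+o_p(n^{-1/2}).$$

Multiply on both sides by $\hat P$ and use Theorem 2. This yields

$$\hat\Lambda-\Lambda=E_n\{P_0(H-B\kappa_{P_0})P_0+\Delta(\varphi)\Lambda+\Lambda\Delta(\varphi)\}+o_p(n^{-1/2}).$$

The matrix in braces is $H^*$, which is centered and square integrable.

*Step 2: orthogonality.* For $c\in\mathbb R^{q\times K}$ put

$$\chi_0=\langle c,H_{21}\rangle=-W^TcM(U-r_1),\qquad\chi_0^*=\langle c,H_{21}^*\rangle=\langle c\Lambda_1,\varphi\rangle.$$

Lemma A.1(iii) applies to $\chi_0$, because $|M|^2+|Mr_1|^2\le C\{E(\nu|Y)\}^3$ and $E\nu^4<\infty$. Since $E(M-MV_1)=\Lambda_1$, it gives $(\chi_0,-c\Lambda_1)\in\mathcal A$. By (A.2),

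$$E(\chi_0\varphi)=\Omega(c\Lambda_1)=E(\chi_0^*\varphi).$$

Thus $H_{21}-H_{21}^*$ is uncorrelated with $H_{21}^*$. The same holds for the $(1,1)$ blocks by the definition of $H_{11}^*$. The $(1,1)$ blocks are functions of $(Y,U)$, and the $(2,1)$ blocks have conditional mean zero given $(Y,U)$, so these are mutually uncorrelated. This proves (2.4). It also shows that $\mathrm{Var}\langle A,H-H^*\rangle\ge4E(\chi_0-\chi_0^*)^2$ when $c=A_{21}$.

*Step 3: strictness.* Suppose that $\chi_0=\chi_0^*$ almost surely. We show that $\chi_0=0$. Put $\Theta_0=\Omega(c\Lambda_1)$ and $\Gamma=Er_1r_1^T$. By (A.2),

$$E(\chi\chi_0)=-\langle\Theta_0,d\rangle\qquad\text{for all }(\chi,d)\in\mathcal A. \tag{A.3}$$

Lemma A.1(iii) gives $(W^Tcr_1,-c\Gamma)\in\mathcal A$. For this pair the left side of (A.3) vanishes, since $E(U-r_1|Y)=0$. Hence $\langle\Theta_0,c\Gamma\rangle=0$.

The same lemma gives $(W^Tc'U,0)\in\mathcal A$ for every $c'$. For these pairs (A.3) says that $cE(MV_1)=0$. Since $EM=\Gamma$, we have $E(MV_1)=\Gamma-\Lambda_1$, and so $c\Gamma=c\Lambda_1$. Therefore

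$$E\chi_0^2=\langle\Theta_0,c\Lambda_1\rangle=\langle\Theta_0,c\Gamma\rangle=0.\qquad\square$$

**Proof of Theorem 3.** *Step 1: the submodels.* Let $\eta_1(Y,U)$ be bounded, Lipschitz and orthogonal to $1$, $U$ and $UU^T$. Let $\eta_2(Z)$ be bounded with $E(\eta_2\zeta|U)=0$, where $\zeta=(1,W,\mathrm{vech}\,WW^T)$. For $\Theta\in\mathbb R^{q\times K}$ put

$$G=\begin{pmatrix}0&-\Theta^T\\ \Theta&0\end{pmatrix}.$$

For small $t$, tilt the true law by $(1+t\eta_1)(1+t\eta_2)$. Let $\mathbb P_t$ be the law of $(Y,e^{tG}Z)$ under the tilted measure.

The first factor changes only the law of $(Y,U)$, and the second only the law of $W$ given $U$. The constraints on $\eta_1$ and $\eta_2$ preserve standardization, (1.1) and (1.2). Thus these hold under $\mathbb P_t$ for the subspace $e^{tG}S_{Y|Z}$, and so does condition (2).

The predictor density remains positive on $\mathbb R^p$, so the CDR space of $\mathbb P_t$ exists [7, Proposition 6.4]. To see that its dimension is $K$, use the function $\Psi$ from the proof of Lemma A.3. Its maximum over projections of rank less than $K$ is below $\Psi(I_p)$. By (A.5), the tilt changes $\Psi$ by $O(|t|)$ uniformly, so this gap persists. Hence $\mathbb P_t$ satisfies condition (1).

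*Step 2: the scores.* By condition (5), rotation alone has the square integrable score

$$\ell_\Theta=W^T\Theta\nabla_u\log p(Y|U)+\ell^Z_\Theta,\qquad\ell_\Theta^Z=-(GZ)^T\nabla\log p(Z).$$

Rotations act unitarily and strongly continuously on square roots of densities. The derivative in $t$ of the rotated square root is the rotation of its derivative at zero. Hence $\mathbb P_t$ is differentiable in quadratic mean, with score $\ell_\Theta+\eta_1+\eta_2$.

Differentiate $E\chi(Y,e^{tG}Z)$ at zero, once through the score and once under the expectation. Taking $\chi$ basic, and then a trigonometric polynomial in $(Y,U)$, we obtain

$$E(\chi\ell_\Theta)=-\langle d,\Theta\rangle\quad\text{for }(\chi,d)\in\mathcal A,\qquad E(\ell_\Theta|Y,U)=0. \tag{A.4}$$

*Step 3: $H^*$ is a gradient.* Under the tilt, the conditional moments $m_1$ of $(U,UU^T)$ given $Y$ become

$$\frac{m_1+tE\{(U,UU^T)\eta_1|Y\}}{1+tE(\eta_1|Y)}.$$

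Dominated convergence shows that the derivative of $\Lambda_1$ is $E(H_{11}\eta_1)=E(H^*_{11}\eta_1)$. The rotation contributes $\Theta\Lambda_1$ to the $(2,1)$ block of the derivative of $\Lambda(\mathbb P_t)$. The derivative of the projection is $\Delta(\Theta)$.

On the other hand, $H_{11}^*$ is orthogonal to $\eta_2$ and $\ell_\Theta$, and $\mathcal G$ is orthogonal to $\eta_1$ and $\eta_2$. By (A.4), $E(g\ell_\Theta)=-D\Theta$. Hence $E(\varphi\ell_\Theta)=\lim L_\varepsilon D\Theta=\Theta$. So $H^*$ and $\Delta(\varphi)$ represent the two derivatives.

*Step 4: the entries of $H^*$ and $\varphi$ are limits of scores.* A dense linear subspace of a Hilbert space meets each closed subspace of finite codimension in a dense subset of the latter. Hence the entries of $H_{11}^*$ are limits of functions $\eta_1$.

Next, every square integrable $\eta(Z)$ with $E(\eta\zeta|U)=0$ is a limit of functions $\eta_2$. Indeed, $S(U)=E\{\zeta\zeta^T1(|W|\le1)|U\}$ is invertible because $p(z)>0$. Let $b_j(U)$ be the indicator that $\|S(U)^{-1}\|\le j$ and $E(|\zeta|^2|U)\le j$. With $\eta^{(k)}=\eta1(|\eta|\le k)$, the function

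$$b_j(U)\big[\eta^{(k)}-E(\eta^{(k)}\zeta|U)^TS(U)^{-1}\zeta\,1(|W|\le1)\big]$$

is an admissible $\eta_2$. Where $b_j=1$, we have $|E(\eta^{(k)}\zeta|U)|^2\le jE\{(\eta-\eta^{(k)})^2|U\}$. So the displayed function tends to $\eta$ in $L^2$ as $k\to\infty$ and then $j\to\infty$.

By (A.4), $E(\ell_\Theta^Z|U)=0$. Let $\eta_\Theta$ be the residual of $\ell^Z_\Theta$ after least squares projection, conditionally on $U$, on the entries of $W$ and $WW^T-I_q$. By the preceding paragraph, $\ell_\Theta^*=\ell_\Theta-\eta_\Theta$ is a limit of scores. It lies in $\mathcal G$ by Lemma A.1(ii), and $\eta_\Theta$ is orthogonal to $\mathcal G$.

Equations (A.2) and (A.4) now show that $\langle c,\varphi\rangle$ and $\ell^*_{\Omega c}$ have the same inner product with every $\langle f,g\rangle$. Both lie in $\mathcal G$, so they are equal.

Thus $H^*$ and $\Delta(\varphi)$ are the efficient influence functions. The remaining assertions are the convolution theorem, the local asymptotic minimax theorem, and the regularity of estimators that are asymptotically linear in the efficient influence function [17, Theorems 25.20 and 25.21, Lemma 25.23]. □

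**Proof of Theorem 4.** We have

$$\langle\Theta,J_\varepsilon\Theta\rangle=\sup_f\{2\langle D^*f,\Theta\rangle-E\langle f,g\rangle^2-\varepsilon|f|^2\}.$$

As $\varepsilon\downarrow0$, this increases to

$$\mathcal I(\Theta)=\sup_{(\chi,d)\in\mathcal A}\{2\langle d,\Theta\rangle-E\chi^2\}.$$

(i) Suppose that $\mathcal I(\Theta)<\infty$ and that the $l$th row $v^T$ of $\Theta$ is nonzero. Then $\langle d,\Theta\rangle^2\le\mathcal I(\Theta)E\chi^2$ on $\mathcal A$. Taking $\chi=aW_l$ shows that $a\mapsto E(v^T\nabla_ua)$ is $L^2$-bounded on trigonometric polynomials. It therefore equals $-E(a\rho_v)$ for some square integrable $\rho_v(Y,U)$. By uniqueness of Fourier transforms, $\rho_v$ is a score in the direction $v$, contrary to the hypothesis.

So $\mathcal I=\infty$ on the unit sphere. By monotonicity and compactness, the smallest eigenvalue of $J_\varepsilon$ tends to infinity. Hence $\Omega=0$.

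(ii) Put $\ell=W^T\Theta(\rho+U)+v_\Theta^TN(U)^{-1}T$, omitting the last term if all $\tau_l$ vanish. Then $\ell\in\mathcal G$. Since $E(TW^T|Y,U)=0$, every trigonometric polynomial $a$ satisfies

$$E(aW_l\ell)=\sum_k\Theta_{lk}E(aU_k-\partial_ka),$$

$$E\{a\,\mathrm{vech}(WW^T-I_q)\ell\}=\sum_{l,k}\Theta_{lk}E\{a(\partial_k\tau_l+\tau_l\rho_k)\}=-\sum_{l,k}\Theta_{lk}E(\tau_l\partial_ka).$$

Here we used $E(b\rho_k)=-E\partial_kb$. By truncation and mollification, this holds for bounded $b$ with a bounded continuous gradient.

The two displays say that $E(\chi\ell)=-\langle d(\chi),\Theta\rangle$ for basic $\chi$, and hence on $\mathcal A$. Therefore $\mathcal I(\Theta)=E\ell^2$. This equals (3.1), because $E(\rho_1|U)=0$. Finally, $J_\varepsilon$ converges to this positive definite form, so $\Omega$ is its inverse. □

### A.4. Proofs of the lemmas

**Proof of Lemma A.1.** (i) At $P=P_0+t\Delta(\Theta)$,

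$$Pz=(u+t\Theta^Tw,\;t\Theta u),\qquad Qz=(-t\Theta^Tw,\;w-t\Theta u).$$

Consider the terms of $\partial g_{P_0}$ that come from the second block of $Pz$, from the first block of $Qz$, or from differentiating $Q(zz^T-I_p)Q$. Each is a function of $(y,u)$ times an entry of $w$ or $ww^T-I_q$, so it has mean zero by (2.1). For the same reason, the term $E(\nabla_w\chi)U^T$ vanishes for basic $\chi$ of the second kind.

Consequently each coordinate of $g(\omega)$, paired with the same coordinate of $\Theta\mapsto(D\Theta)(\omega)$, is either $(0,0)$ or a basic pair $(\chi,d(\chi))$ with $a=\Phi(Y,P_0Z)(\omega)$. Every pair $(\langle f,g\rangle,D^*f)$ is an integral of these pairs.

Conversely, these pairs are continuous in $\omega$. They are recovered by taking for $f$ normalized indicators of shrinking balls. Using both $\omega$ and $-\omega$ separates the sine from the cosine.

(ii) The first assertion follows from (2.1). If $\psi\in L^2$ is orthogonal to $\mathcal G$, then (i) and Fourier uniqueness give $E\{\psi\,(W,WW^T-I_q)|Y,U\}=0$. So $\psi$ is orthogonal to every variable of the stated form, which proves the second assertion.

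(iii) Suppose first that $a_0$ and $a_1$ are trigonometric polynomials. Replace each $U_k$ in $a$ by $t^{-1}\sin(tU_k)$, apply (i), and let $t\to0$ by dominated convergence. In general, the stated pair depends continuously on $(a_0,a_1)$ in $L^2$ of the finite measure $E\{\nu1(Y\in\cdot)\}$. Trigonometric polynomials are dense in that space.

(iv) Suppose that $D\Theta=0$ and that some row of $\Theta$ is a nonzero multiple of a unit vector $v$. By (i), the characteristic function $\phi(t,\omega)$ of $(Y,U)$ satisfies

$$v^T\nabla_\omega\phi=-(v^T\omega)\phi.$$

Hence $\phi(t,\omega+sv)=e^{-s^2/2}\phi(t,\omega)$ whenever $\omega\perp v$. Thus $v^TU$ is independent of $(Y,U')$, where $U'=U-vv^TU$. Together with (1.1), this gives $Y\perp\!\!\!\perp Z\mid U'$, which contradicts the minimality of $S_{Y|Z}$. □

**Proof of Lemma A.2.** By Lemma A.1(iv), $\Omega_\varepsilon=J_\varepsilon^{-1}$ exists. It decreases as $\varepsilon\downarrow0$, so it has a limit $\Omega\ge0$. Note that $L_\varepsilon D$ is the identity and that $(\Sigma+\varepsilon)L_\varepsilon^*=D\Omega_\varepsilon$. Hence, for $0<\varepsilon'<\varepsilon$,

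$$0\le(L_\varepsilon-L_{\varepsilon'})(\Sigma+\varepsilon')(L_\varepsilon-L_{\varepsilon'})^*=L_\varepsilon(\Sigma+\varepsilon')L_\varepsilon^*-\Omega_{\varepsilon'}\le\Omega_\varepsilon-\Omega_{\varepsilon'}.$$

So $L_\varepsilon g$ is Cauchy in $L^2$, and the entries of its limit lie in $\mathcal G$. Letting $\varepsilon'\downarrow0$ in the display gives $\Omega\le L_\varepsilon\Sigma L_\varepsilon^*\le\Omega_\varepsilon$. Therefore $\mathrm{Cov}(\varphi)=\Omega$.

Also $\varepsilon L_\varepsilon L_\varepsilon^*\le\Omega_\varepsilon$, so $\varepsilon L_\varepsilon\to0$. For $f\in\mathcal H$ we conclude that

$$E\{\langle f,g\rangle L_\varepsilon g\}=L_\varepsilon\Sigma f=\Omega_\varepsilon D^*f-\varepsilon L_\varepsilon f\to\Omega D^*f.$$

This is (A.2) on a dense subset of $\mathcal A$, and both sides are continuous. □

**Proof of Lemma A.3.** *Case* (a). By Chebyshev's inequality in $L^2(N(0,1))$, the integral in Step 1 is within $O_p(n^{-1/2})$ of its population version. A vector $v$ is in the null space of that version exactly when $v^Tr(Y)=0$ and $R(Y)v=v$ almost surely.

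This is equivalent to $\Lambda v=0$. Indeed, $\Lambda v=0$ means that $\mathrm{Cov}(Z|Y)v=v$ almost surely, and $\mathrm{Cov}(Z)=I_p$ then forces $v^Tr(Y)=0$. So the population matrix has column space $S_{Y|Z}$. Its spectral gap gives the claim.

*Case* (b). Put $\Psi(P)=E|E\{\Phi(Y,0)|PZ\}|^2$. Then $\Psi(P)\le\Psi(I_p)$. Equality holds exactly when the conditional characteristic functions of $Y$ given $PZ$ and given $Z$ agree. Among projections of rank at most $K$, this happens only at $P_0$.

Let $b(z)=p(z)E\{\Phi(Y,0)|Z=z\}$, so that $|b|\le p$. If $P$ projects on the first $k$ columns of an orthogonal matrix $O$, then

$$\Psi(P)=\int_{\mathbb R^k}\frac{|\int b(O(x,x'))\,dx'|^2}{\int p(O(x,x'))\,dx'}\,dx. \tag{A.5}$$

The map $(b,p)\mapsto|b|^2/p$ is Lipschitz on the cone $|b|\le p$, and rotations act continuously on $L^1$. So $\Psi$ is continuous on the projections of each rank.

Let $\Psi_\varepsilon$ be the population version of $\hat\Psi$. It is continuous in $P$, and

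$$\Psi_\varepsilon(P)=\sup_S\big\{2E\langle S\Phi(0,PZ),\Phi(Y,0)\rangle-E|S\Phi(0,PZ)|^2-\varepsilon\|S\|_{HS}^2\big\}.$$

By Fourier uniqueness, the variables $S\Phi(0,PZ)$ are dense among the square integrable $L^2(\gamma)$-valued functions of $PZ$. Hence $\Psi_\varepsilon\uparrow\Psi$, uniformly by Dini's theorem.

The two sample averages in $\hat\Psi$ have summands of norm one, which are Lipschitz in $P$ with constant $C|z|$. Apply the bounded differences inequality on a net of mesh $n^{-1/2}$. It shows that both averages are uniformly within $O_p(\delta_n)$ of their means. Thus $\sup_P|\hat\Psi-\Psi_{\varepsilon_n}|=O_p(\delta_n\varepsilon_n^{-2})=o_p(1)$, and $\check P\to P_0$ in probability.

With probability tending to one, $|E_ng|\le\delta_n$. On this event $|\tilde P-P_0|\le2|\check P-P_0|=o_p(1)$. The difference $\tilde P-P_0$ lies in $\mathcal T_{P_0}$ up to a term of second order. Taylor's formula, (A.1) and the injectivity of $D$ therefore give, for some $c>0$,

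$$2\delta_n\ge|E_ng_{\tilde P}-E_ng|\ge(c-o_p(1))\,|\tilde P-P_0|.\qquad\square$$

**Proof of Lemma A.4.** The matrix $E_n(\kappa_{\hat P}\otimes\kappa_{\hat P})$ is within $O_p(n^{-1/2})$ of $E(\kappa_{P_0}\otimes\kappa_{P_0})$. Its truncated inverse therefore tends to the Moore–Penrose inverse. Since $E\kappa_{P_0}=0$, it remains to prove that

$$E_n\{\nu\,|h(Z,\hat m(Y))-h(Z,m(Y))|\}=o_p(1). \tag{A.6}$$

Let $\bar m(y)$ be the conditional mean of $\xi(Z)$ given the cell of $y$. There are $O(\sqrt n)$ cells. A variance bound in each cell and the Cauchy–Schwarz inequality give $E\,E_n|\hat m-\bar m|=O(n^{-1/4})$. Approximating $m$ in $L^1$ by continuous functions of compact support gives $E|\bar m-m|\to0$. Hence $E_n|\hat m-m|=o_p(1)$.

Put $\beta=\nu+\mathrm{tr}R(Y)+\mathrm{tr}\hat R(Y)$. By Jensen's inequality, $E_n\beta^4=O_p(1)$. The summand in (A.6) is at most $C\beta^3$, so the terms with $\beta>t$ contribute at most $CE_n\beta^4/t$. The other terms contribute at most $C_tE_n|\hat m-m|$. Let $n\to\infty$ and then $t\to\infty$. □

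**Proof of Lemma A.5.** By Chernoff's bound, all $N_I$ are at least 4 with probability tending to one. Let $m_I=E(\xi(Z)|Y\in I)$. For four independent draws from any law with moments $m$, the displayed product has mean $F(m)$. Differentiating this identity along point contaminations identifies the linear term of Hoeffding's decomposition. Given the cell labels, we obtain

$$N_IS_I=\sum_{i:\,y_i\in I}h(z_i,m_I)+e_I.$$

The $e_I$ are conditionally independent and centered. The degenerate part of a $U$-statistic of fixed order has variance at most $CN_I^{-2}$ times the second moment of its kernel. So $e_I$ has conditional second moment at most $CE(\nu^4|Y\in I)$. These bounds sum to $O(k)$, and hence $\sum_Ie_I=o_p(\sqrt n)$.

For $y\in I$ we have $|h(z,m_I)-h(z,m(y))|\le Ck^{-s}\nu(z)$, so the variance of this difference tends to zero. Its mean is

$$\sum_IE[\{F(m_I)-F(m(Y))\}1(Y\in I)].$$

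The linear term in the expansion of $F$ about $m_I$ integrates to zero. The mean is therefore $O(k^{-2s})=o(n^{-1/2})$, which proves (1.3). □
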